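# Monotone Follow-the-Perturbed-Leader in Adversarial Multi-Slot Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies monotone allocation, the property that lets a bandit policy run a truthful pay-per-click auction, when there are several ad slots and the clicks are adversarial. For one slot, monotonicity was recently shown to be compatible with regret of order $\sqrt T$. For several slots, the known mechanisms separate exploration from exploitation and have regret of order $T^{2/3}$. We consider $d$ ads and $m$ slots, which users examine with probabilities $\lambda_1\ge\dots\ge\lambda_m$ summing to $\Lambda$. We give a Follow-the-Perturbed-Leader (FTPL) policy that is exactly monotone and has regret $O\big(\sqrt{\Lambda dT\log(ed)\log(e\Lambda/\lambda_m)}\big)$, with no logarithmic factor in $T$. It yields a truthful mechanism with the same guarantee. Furthermore, when $d\ge128m$ and $\Lambda T\ge d$, every policy has worst-case regret $\Omega(\sqrt{\Lambda dT}/\log(em))$, so monotonicity costs at most logarithmic factors that do not grow with the horizon.

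## 1 Introduction

A pay-per-click auction with unknown click rates is a bandit problem whose arms are owned by bidders. In each of $T$ rounds the platform places some of $d$ ads in $m$ slots and sees which of them are clicked. A click is worth the bid of the ad's owner. Performance is measured by the regret against the best fixed placement.

Incentives restrict the policies that the platform can use. Babaioff et al. (2014) and Devanur and Kakade (2009) proved lower bounds of order $T^{2/3}$ for deterministic truthful mechanisms. Babaioff et al. (2015) showed that, with randomized payments, it suffices for the policy to be *monotone*: a higher bid must never lead to fewer expected clicks. For one slot and stochastic clicks they gave a monotone policy with regret $O(\sqrt{dT\log T})$. Slivkins (2011) posed the design of monotone policies with near-optimal regret, in adversarial and other bandit settings, as an open problem.

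Search pages have several slots of unequal visibility. Gatti et al. (2012) gave truthful mechanisms for this case that explore first and then exploit, with regret of order $T^{2/3}$ for stochastic clicks. Babaioff et al. (2015, Section 2.1) noted that their payment scheme could lead to better multi-slot mechanisms. This requires a monotone multi-slot policy with smaller regret, and we know of none in the literature for adversarial clicks.

One cannot simply stack one-slot policies. Raising the reward of an ad changes which ads remain for the lower slots, and also how accurately its competitors are estimated. Either effect can later work against that ad. In addition, a missing click does not reveal whether the ad was examined.

**Contributions of This Paper.** We first construct an FTPL policy that fills the slots one at a time, so that exploring in a low slot does not disturb the slots above it. Its regret is $O(\sqrt{\Lambda dT\log(ed)\log(e\Lambda/\lambda_m)})$ for every visibility profile. We then prove that it is monotone in a strong sense: raising any single reward of an ad stochastically improves that ad's position in every later round. Finally, we prove a lower bound that applies to all policies. The two bounds have the same order in $T$. The remaining logarithmic factors are not settled here.

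### 1.1 Related Work

#### 1.1.1 Monotone Allocation with One Slot

The closest work is *Optimal Ex-Post Monotone Allocation in Adversarial Multi-Armed Bandits* (2026). For one slot it obtains regret $O(\sqrt{dT\log(2d)})$, improving the bound $O((d\log d)^{1/3}T^{2/3})$ of Babaioff et al. (2014). That rate is the case $m=\lambda_1=1$ of Theorem 1, whose proof does not use it. Monotonicity in individual rewards was studied for one slot by Collina et al. (2024).

#### 1.1.2 Ranking Bandits and Perturbed Leaders

Without incentives, adversarial slate problems were studied by Kale et al. (2010), and stochastic bandits with our click model by Lagrée et al. (2016). Chen and Honda (2025) and Chen et al. (2026) proved that FTPL with Pareto perturbations has regret $O(\sqrt{mdT})$ for $m$ identical slots.

Our regret analysis uses the potential argument of Abernethy et al. (2015) and the multiplicative stability of exponential perturbations (Kalai and Vempala, 2005). As in Chen and Honda (2025, Lemmas 5 and 6), we reduce the stability term to one-coordinate updates and sum rank-dependent bounds. Rank-dependent bounds for one slot appear in Honda et al. (2023). Forced uniform exploration is from Auer et al. (2002), and learning only from designated opportunities is used by Babaioff et al. (2015). The lower bound follows the change-of-measure arguments of Auer et al. (2002) and Lattimore et al. (2018).

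## 2 Problem Setup

There are $d\ge2$ ads and $d$ positions, with known visibilities
$$1\ge\lambda_1\ge\dots\ge\lambda_m>0,\qquad \lambda_r=0\ \text{ for } r>m .$$
A ranking $\pi$ is a bijection from ads to positions. The environment fixes reward vectors $g_1,\dots,g_T\in[0,1]^d$ in advance. In round $t$ the learner displays a ranking $\pi_t$, and each ad $j$ is examined independently with probability $\lambda_{\pi_t(j)}$. The learner receives and observes $g_{t,j}$ if $j$ is examined, and observes $0$ otherwise. The regret is
$$\mathcal R(T)=\max_\pi\sum_{t,j}\lambda_{\pi(j)}g_{t,j}-\mathbb E\sum_{t,j}\lambda_{\pi_t(j)}g_{t,j}.$$

A policy is **monotone** if, for every ad $i$, position $s$ and rounds $\tau,t$, the probability $\mathbb P[\pi_t(i)\le s]$ is nondecreasing in $g_{\tau,i}$ when all other rewards are fixed.

In an auction, $g_{t,j}=b_j\rho_{t,j}$. Here $b_j\in(0,1)$ is the bid, and the click table $\rho_{t,j}\in\{0,1\}$ says whether the user would click on $j$ after examining it. Under a monotone policy, the expected number of clicks $\sum_t\rho_{t,i}\mathbb E\lambda_{\pi_t(i)}$ is nondecreasing in $b_i$ for every click table.

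Throughout, $\|\cdot\|$ is the maximum norm, $x_{(r)}$ is the $r$-th largest entry of $x$, and $\mathbb E[Z;A]=\mathbb E[Z\mathbb 1_A]$. The policy uses a sufficiently large absolute constant $c$. The letter $C$ denotes absolute constants that do not depend on $c$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\Lambda=\sum_r\lambda_r$, $\ \Gamma=\Lambda/\lambda_m$ | Total visibility and its ratio to the last slot |
| $\ell=\log(ed)$, $\ L=\ell\log(e\Gamma)$ | Logarithmic factors |
| $w=c\sqrt{dTL/\Lambda}$, $\ \sigma=w/\ell$ | Perturbation scales |
| $\gamma=w/T$ | Forced exploration parameter |
| $X_t\in\mathbb R^d$ | Cumulative estimated reward |

If $w\ge T$, the policy displays a fixed ranking. This is monotone and has regret at most $\Lambda w$. From now on we assume $\gamma<1$.

### 2.1 Follow-the-Perturbed-Leader

We group the slots into blocks, starting from the bottom. Let $\mathcal B_1=\{m\}$. Given $\mathcal B_k$, write $r_k=\min\mathcal B_k$ and $\Lambda_k=\sum_{r\in\mathcal B_k}\lambda_r$. Let $\mathcal B_{k+1}$ be the shortest interval ending at $r_k-1$ whose total visibility is at least $4\Lambda_k$. If there is no such interval, stop and put $N=k$.

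For $r\le m$ let $k(r)=\max\{k:r_k\ge r\}$. The positions $r,\dots,r_{k(r)}-1$ do not complete a block, so
$$\sum_{s\ge r}\lambda_s\le4\Lambda_{k(r)}+\tfrac43\Lambda_{k(r)}\le6\Lambda_{k(r)}.\tag{1}$$
In particular, $\Lambda\le6\Lambda_N$.

Put $w_k=w\sqrt{\Lambda/\Lambda_k}$, so that $w_k\ge w$ and $w_{k+1}\le w_k/2$. The *boost* of position $r$ is $W_r=4w_k$ if $r\in\mathcal B_k$, and $W_r=0$ if $r$ is in no block.

**Algorithm 1: Slot-by-slot FTPL.** Set $X_1=0$. In each round $t$:

1. Draw independently a uniform $U\in(0,1)$, a fair coin $\chi\in\{0,1\}$, standard exponential variables $z_1,\dots,z_d$, and a uniform ranking $\nu$. Put $\zeta=U^{-2/3}$, a Pareto variable with shape $3/2$.
2. For $s=1,\dots,d$, give position $s$ to the unplaced ad with the largest score
$$Y_j^{(s)}=X_{t,j}+\zeta\big(\sigma z_j+\chi W_{\nu(j)}\mathbb 1[\nu(j)\le s]\big).$$
Call the result the *perturbed ranking*.
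3. If $\chi=1$ and $U\le\gamma$, display $\nu$; such a round is *forced*. Otherwise display the perturbed ranking.
4. Set $X_{t+1}=X_t+\hat g_t$, with $\hat g_t$ given by (2) below.

### 2.2 Tapered Importance Weighting

An ordinary importance weight jumps when a small change of state alters the displayed ranking. We use a weight that falls continuously to zero before the observation can be lost. Put $\mu_k=\Lambda_k/d$ and
$$q_{j,k}(x)=\mu_k\max\Big\{\gamma,\ \Big(1\vee\frac{x_{(r_k)}-x_j}{w_k}\Big)^{-3/2}\Big\},\qquad q_j=\max_kq_{j,k},\qquad Q_j=\sum_kq_{j,k}^2 .$$
Let $G=\chi\mathbb 1[\|z\|\le\ell]$ and $\bar G=\mathbb EG=\frac12(1-\frac1{ed})^d\ge\frac14$. Given the draws in Step 1, let $E_1,\dots,E_d$ be independent Bernoulli variables with means $\lambda_{\nu(j)}$. Write $\omega=(U,\chi,z,\nu,E)$. For $\nu(j)\in\mathcal B_k$ define
$$K_j(x,\omega)=\frac{2GE_j}{\bar G}\cdot\frac{(q_{j,k}(x)-\mu_kU)_+}{Q_j(x)},\qquad \hat g_{t,j}=g_{t,j}K_j(X_t,\omega_t).\tag{2}$$
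If $\nu(j)$ is in no block, put $K_j=0$.

The learner can compute (2) from its feedback. By Lemma 5(b) below, whenever the coefficient of $E_j$ is positive, ad $j$ is displayed at position $\nu(j)$ or better. The learner keeps that ad's observation with probability $\lambda_{\nu(j)}/\lambda_{\pi_t(j)}$ and otherwise replaces it by zero. This produces $E_jg_{t,j}$ with the required joint law. The remaining $E_j$ are never needed.

Hence we may regard $X_t$ as driven by i.i.d. variables $\omega_t$, whose law depends on neither the state nor the rewards.

**Complexity.** One sort and a priority queue give the ranking and the order statistics. At most $m$ weights are needed, each a sum over $N\le1+\log_4\Gamma$ blocks. A round therefore takes $O(d\log d+m\log(e\Gamma))$ operations.

## 3 Regret Bounds

### 3.1 Main Results

**Theorem 1.** *There is an absolute constant $c$ such that, for all $d$, $T$ and $\lambda$, the policy of Section 2 is monotone and satisfies, for every reward sequence,*
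$$\mathcal R(T)=O\Big(\sqrt{\Lambda dT\,\log(ed)\,\log(e\Lambda/\lambda_m)}\Big).$$
*For $m$ slots of visibility one, the bound is $O(\sqrt{mdT\log(ed)\log(em)})$.*

**Remark 1.** Very faint slots do little harm. Run the policy as if all visibilities below $\Lambda/(mT)$ were zero. It still displays a full ranking and is still monotone, and the ignored slots add at most $\Lambda$ to the regret. Thus $\Lambda/\lambda_m$ may be replaced by $\min\{\Lambda/\lambda_m,mT\}$.

**Corollary 2.** *There is an individually rational multi-slot pay-per-click mechanism whose welfare regret has the order given in Theorem 1. For every click table it is truthful in expectation over its own coins and the examination events.*

*Proof.* Babaioff et al. (2015, Theorems 4.1 and 4.5) prove the following for single-parameter domains with $d$ agents. For any allocation rule that is monotone in expectation and any $\mu\in(0,1)$, there is an individually rational mechanism that is truthful in expectation. It calls the rule once as a black box, and it agrees with the rule with probability at least $1-d\mu$.

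Apply this with the clicks as the allocation, the examination events as part of the rule's randomness, and $\mu=1/(dT)$. The regret grows by at most $\Lambda$. ∎

When all visibilities are zero or one, there is no examination randomness, and the mechanism is ex-post truthful in their sense.

**Theorem 3.** *If $d\ge128m$ and $\Lambda T\ge d$, then for every policy there is a reward sequence with*
$$\mathcal R(T)\ge\frac{\max_r r\lambda_r}{128}\sqrt{\frac{dT}{\Lambda}}\ \ge\ \frac{\sqrt{\Lambda dT}}{128\log(em)}.$$
*For $m$ slots of visibility one, the first bound is $\sqrt{mdT}/128$.*

Theorem 3 is proved in Section 9.

### 3.2 Regret Decomposition

With the scores $Y^{(s)}$ formed at state $x$, define
$$\Phi(x)=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})\,\mathbb E\max_{|A|=s}\sum_{j\in A}Y_j^{(s)} .$$
Let $\phi_j(x)$ be the expected visibility of ad $j$ in the perturbed ranking at state $x$. The next lemma is proved in Section 6.

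**Lemma 4.** *We have $\nabla\Phi=\phi$, and*
$$\mathcal R(T)\le\sum_{t=1}^T\mathbb E\big[\Phi(X_t+\hat g_t)-\Phi(X_t)-\langle\phi(X_t),\hat g_t\rangle\big]+28\Lambda w .$$

We call the sum the stability term.

## 4 Stability of Slot-assignment Probability

This section states the properties of a single round that we need. They are proved in Section 7.

### 4.1 General Tools for Analysis

**Lemma 5.** *Almost surely, the following hold at any state $x$.*

*(a) For every $s$, the first $s$ positions of the perturbed ranking hold the $s$ ads with the largest scores $Y^{(s)}$.*

*(b) If $G=1$, $\nu(j)\in\mathcal B_k$ and $\mu_kU<q_{j,k}(x)$, then $j$ is displayed at position $\nu(j)$ or better.*

**Lemma 6.** *Let $x,x'\in\mathbb R^d$ and $0<y\le1$.*

*(a) We have $\mathbb EK_j(x,\omega)=1$ and*
$$0\le K_j(x,\omega)\le\frac8{q_j(x)}\le\frac{48d}{\gamma\Lambda}=\frac{48w}{c^2L}.$$
*On the event $\{U>y\}$ we also have $K_j(x,\omega)\le8d/(\lambda_my)$.*

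*(b) The difference $\xi=K_j(x',\omega)-K_j(x,\omega)$ satisfies*
$$\mathbb E[\xi^2;U\le y]\le\frac{C(1\wedge\Gamma y)^{1/3}}{c^2TL}\|x'-x\|^2,\qquad |\xi|\le\frac{C(1\wedge\Gamma\gamma)^{1/6}}{c^2L}\|x'-x\| .$$

The factor $(\Gamma y)^{1/3}$ comes from taking the Pareto shape below $2$. It says that rounds with a large $\zeta$ contribute little to the sensitivity of the estimator.

### 4.2 Important Lemmas

An ad that reaches a high position has a large observation rate.

**Lemma 7.** *If the perturbed ranking at state $x$ puts ad $j$ at position $r\le m$, then*
$$q_j(x)\ge\frac{\sum_{s\ge r}\lambda_s}{6d}\,\big(\zeta(4+\|z\|/\ell)\big)^{-3/2}.$$

Summing over the positions bounds the stability term.

**Lemma 8.** *If $c^2\ge48$, then*
$$\mathbb E\big[\Phi(X_t+\hat g_t)-\Phi(X_t)-\langle\phi(X_t),\hat g_t\rangle\mid X_t\big]\le CdL/w .$$

Lemmas 4 and 8 give $\mathcal R(T)\le28\Lambda w+CdLT/w$, which is the regret bound of Theorem 1.

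For monotonicity, fix an ad $i$ and a position $s<d$. Let $\psi(x)$ be the probability that $i$ is displayed at position $s$ or better when the state is $x$.

**Lemma 9.** *The function $\psi$ is Lipschitz, nondecreasing in $x_i$, nonincreasing in the other coordinates, and unchanged by adding a constant to all coordinates. The derivative $h=\partial\psi/\partial x_i$ exists and is positive everywhere. For all $x,x'$,*
$$h(x)\le e^{CL}\big(1+\|x-x'\|/w\big)^3\,h(x').$$

## 5 Monotonicity of the Policy

Keep $i$ and $s$ fixed. Fix rounds $t_0\le t$, start the process from $X_{t_0}=x$, and put $V(x)=\mathbb E\psi(X_t)$. We will show that $V$ is nondecreasing in $x_i$.

Suppose $x_i$ is raised by $\delta$ and the same draws are used. Then $X_t$ moves by $\delta e_i+M_t$, where $M$ is a martingale. To first order, $V$ gains at least $\mathbb E[h(X_t)(\delta-2\|M_t\|)]$. We therefore need $M_t$ to be small under the tilted law
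$$\widetilde{\mathbb E}Z=\frac{\mathbb E[h(X_t)Z]}{\mathbb Eh(X_t)} .$$
This law can favor events whose probability is polynomially small in $T$, and a direct tail bound would cost a factor $\sqrt{\log T}$ in the regret. We avoid that factor by measuring the tilt separately at each scale of $\zeta$.

Let $y_0=1$ and $y_n=64^{-n}/\Gamma$ for $n\ge1$, and let $\bar n=\max\{n:y_n\ge\gamma\}$. The *level* of a round is $\mathrm{lv}=\max\{n\le\bar n:U\le y_n\}$. Note that
$$\mathbb P[\mathrm{lv}=0]\ge\tfrac{63}{64},\qquad(1\wedge\Gamma y_n)^{1/3}=4^{-n},\qquad(1\wedge\Gamma\gamma)^{1/6}\le2^{-\bar n}.\tag{3}$$

Append to each $\omega_\tau$ an independent spare uniform variable, which the policy ignores. Let $\mathcal H_n$ be the $\sigma$-field that records which rounds have level above $n$, together with their $\omega_\tau$. Define
$$R_n=\widetilde{\mathbb E}\,\frac{h(X_t)}{\mathbb E[h(X_t)\mid\mathcal H_n]},\qquad a_n=\frac{2^{-n-1}}L,\qquad B=\frac12\sum_{n=0}^{\bar n}a_n\log R_n .$$
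Jensen's inequality gives $R_n\ge1$. Since $X_t$ is bounded, Lemma 9 gives $B<\infty$.

Call an adapted process $D_\tau\in\mathbb R^d$ with $D_{t_0}=0$ **$(\kappa,\epsilon)$-admissible** if, given the past, each increment $\xi=D_{\tau+1}-D_\tau$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E[\xi_j^2;\mathrm{lv}\ge n]\le\frac{\epsilon^24^{-n}}{TL}(\kappa+\|D_\tau\|)^2,\qquad|\xi_j|\le\frac{\epsilon2^{-\bar n}}L(\kappa+\|D_\tau\|)\tag{4}$$
for all $j$ and $0\le n\le\bar n$.

**Lemma 10.** *There is an absolute constant $\epsilon_0>0$ such that every $(\kappa,\epsilon)$-admissible process with $\epsilon\le\epsilon_0$ satisfies*
$$\widetilde{\mathbb E}\big(1\vee\|D_t\|/\kappa\big)^3\le e^{1+B}.$$

*Proof.* We use the function $S$ and the integer $p\le2L$ of Lemma 16. Since $S(D)\ge(\kappa+\|D\|)/2$, the increments satisfy $\|\xi\|\le S(D_\tau)/p$ when $\epsilon\le1/4$. Let $F_\tau$ be the quantity $F$ of that lemma for the increment in round $\tau$. Then
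$$1\vee\|D_t\|/\kappa\le\exp\Big(\sum_\tau F_\tau\Big).$$
By (4) and the Cauchy–Schwarz inequality, given the past,
$$\mathbb EF_\tau\le\frac{C\epsilon^2}T,\qquad\mathbb E[F_\tau^2;\mathrm{lv}\ge n]\le\frac{C\epsilon^24^{-n}}{TL},\qquad|F_\tau|\le\frac{C\epsilon2^{-\bar n}}L.\tag{5}$$

Let $F_\tau^{[n]}$ be the conditional expectation of $F_\tau$ given the past and $\mathcal H_n$, and let $F_\tau^{[-1]}=F_\tau$. Put
$$I_{\tau,n}=F_\tau^{[n-1]}-F_\tau^{[n]},\qquad\mathcal M_n=\sum_\tau I_{\tau,n}.$$
The rounds are independent, so only the part of $\mathcal H_n$ concerning round $\tau$ matters in $F_\tau^{[n]}$. For fixed $n$, the $I_{\tau,n}$ are martingale differences under $\mathbb P[\,\cdot\mid\mathcal H_n]$. Since $\mathcal H_{\bar n}$ is trivial,
$$\sum_\tau F_\tau\le C\epsilon^2+\sum_{n=0}^{\bar n}\mathcal M_n .$$

We next bound the variance of $I_{\tau,n}$ given the past and $\mathcal H_n$. The variable vanishes if the round has level above $n$. Otherwise, for $n=0$, its variance is at most $2\mathbb EF_\tau^2$. For $n\ge1$, the variable $F_\tau^{[n-1]}$ equals $F_\tau$ at level $n$ and equals $f=\mathbb E[F_\tau\mid\mathrm{lv}<n]$ at lower levels. The variance is then at most
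$$2\,\mathbb E[(F_\tau-f)^2;\mathrm{lv}=n]\le4\,\mathbb E[F_\tau^2;\mathrm{lv}\ge n]+8y_n\mathbb EF_\tau^2 .$$
In both cases (5) bounds it by $C\epsilon^24^{-n}/(TL)$.

For small $\epsilon$, (5) also gives $|6I_{\tau,n}/a_n|\le1$. Lemma 14 then yields $\mathbb E[e^{6\mathcal M_n/a_n}\mid\mathcal H_n]\le e^{C\epsilon^2L}$, and Lemma 15 yields
$$\widetilde{\mathbb E}e^{3\mathcal M_n/a_n}\le\sqrt{R_n}\,e^{C\epsilon^2L}.$$
Finally, $\sum_na_n\le1/L\le1$, so Hölder's inequality gives
$$\widetilde{\mathbb E}e^{3\sum_\tau F_\tau}\le e^{C\epsilon^2}\prod_n\big(\widetilde{\mathbb E}e^{3\mathcal M_n/a_n}\big)^{a_n}\le e^{B+C\epsilon^2}.\qquad∎$$

The same lemma can be used to bound $B$ itself.

**Lemma 11.** *There is an absolute constant $B_0$ such that $B\le B_0$ for all $c$ above an absolute threshold.*

*Proof.* Fix $n\le\bar n$. Let $\omega'_\tau=\omega_\tau$ if round $\tau$ has level above $n$. Otherwise use the spare variable to draw a fresh $\omega'_\tau$, conditioned on having level at most $n$. Let $X'$ start at $x$ and be driven by the $\omega'_\tau$.

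Given all the variables that drive $X$, the law of $X'_t$ is the conditional law of $X_t$ given $\mathcal H_n$. Put $D=X'-X$. Jensen's inequality for $u\mapsto1/u$ and Lemma 9 give
$$R_n\le\widetilde{\mathbb E}\frac{h(X_t)}{h(X'_t)}\le e^{CL}\,\widetilde{\mathbb E}\big(1+\|D_t\|/w\big)^3.\tag{6}$$

We claim that $D$ is $(\kappa_n,C/c)$-admissible with $\kappa_n=16^n\Gamma w$. Its increments have mean zero because $\omega'_\tau$ has the law of $\omega_\tau$. The increment of coordinate $j$ is $g_{\tau,j}(\xi'+\xi'')$, where
$$\xi'=K_j(X'_\tau,\omega_\tau)-K_j(X_\tau,\omega_\tau),\qquad\xi''=K_j(X'_\tau,\omega'_\tau)-K_j(X'_\tau,\omega_\tau).$$
The term $\xi'$ satisfies the bounds in (4) by Lemma 6(b) and (3).

The term $\xi''$ vanishes at levels above $n$. At levels at most $n$, Lemma 6(a) bounds both weights by
$$\bar K=\frac{48d}{\lambda_my_{n+1}}=\frac{3072\cdot64^n\Gamma^2w^2}{c^2TL}.$$
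Here we use $U>y_{n+1}$ if $n<\bar n$, and $\gamma>y_{n+1}$ if $n=\bar n$. Both weights are nonnegative with mean one, so
$$\mathbb E(\xi'')^2\le2\bar K\le\frac{C4^{-n}\kappa_n^2}{c^2TL}.$$
This is the second bound in (4) for every index up to $n$, and for larger indices there is nothing to prove.

If $\bar n\ge1$, then $\Gamma w/T=\Gamma\gamma\le64^{-\bar n}$, and hence
$$|\xi''|\le\bar K\le\frac{C\,64^{n-\bar n}\Gamma w}{c^2L}\le\frac{C2^{-\bar n}\kappa_n}{c^2L}.$$
If $\bar n=0$, the last bound follows from $K_j\le48w/(c^2L)$. This proves the claim.

For large $c$, Lemma 10 and (6) give $R_n\le e^{CL}(2\cdot16^n\Gamma)^3e^{1+B}$. Thus $\log R_n\le CL+9n+B$. Multiplying by $a_n/2$ and summing gives $B\le C+B/2$. Since $B$ is finite, the lemma follows. ∎

**Lemma 12.** *For a sufficiently large absolute constant $c$, the function $V$ is nondecreasing in $x_i$.*

*Proof.* Let $X'$ start at $x+\delta e_i$, with $\delta>0$, and use the same draws as $X$. Put $M=X'-X-\delta e_i$ and $\eta=e^{-1-B_0}/4$. Then
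$$\|X'_\tau-X_\tau\|\le(\eta\delta+\|M_\tau\|)/\eta .$$
By Lemma 6 and (3), $M$ is $(\eta\delta,C/(c\eta))$-admissible. As $\eta$ does not depend on $c$, we can take $c$ large enough for Lemmas 10 and 11 to apply. They give
$$\widetilde{\mathbb E}\|M_t\|\le\eta\delta e^{1+B_0}=\delta/4 .$$

By Lemma 9,
$$\psi(X'_t)\ge\psi\big(X_t+(\delta-2\|M_t\|)e_i\big).$$
By Lemma 6(b), $\|M_t\|/\delta$ is bounded by a deterministic number independent of $\delta$. Since $\psi$ is Lipschitz, dominated convergence shows that, as $\delta\downarrow0$,
$$V(x+\delta e_i)-V(x)\ge\mathbb E\big[h(X_t)(\delta-2\|M_t\|)\big]-o(\delta)\ge\frac\delta2\,\mathbb Eh(X_t)-o(\delta).$$
Thus $V$ has a positive lower right derivative in $x_i$ at every point. It is also continuous, so it is nondecreasing in $x_i$. ∎

**Proof of Theorem 1.** The regret bound was derived after Lemma 8. For monotonicity, the cases $\tau\ge t$ and $s=d$ are trivial.

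Otherwise take $t_0=\tau+1$. Then $\mathbb P[\pi_t(i)\le s]=\mathbb EV(X_{\tau+1})$, and $V$ does not depend on $g_\tau$. With the draws held fixed, raising $g_{\tau,i}$ weakly raises coordinate $i$ of $X_{\tau+1}$ and changes no other coordinate. Lemma 12 completes the proof. ∎

## 6 Proofs for Regret Decomposition

**Proof of Lemma 4.** The maximizing sets in $\Phi$ are almost surely unique. By Lemma 5(a), they are the prefixes of the perturbed ranking $\pi$. Differentiating under the expectation gives
$$\partial_j\Phi(x)=\sum_s(\lambda_s-\lambda_{s+1})\,\mathbb P[\pi(j)\le s]=\phi_j(x).$$

The perturbations are nonnegative and the estimates are unbiased. Hence
$$\mathbb E\Phi(X_{T+1})\ge\max_\pi\sum_{t,j}\lambda_{\pi(j)}g_{t,j}.$$
A round is forced with probability at most $\gamma$, so the expected reward in round $t$ is at least $\mathbb E\langle\phi(X_t),\hat g_t\rangle-\gamma\Lambda$. Telescoping bounds the regret by the stability term plus $\Phi(0)+\Lambda w$.

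It remains to bound $\Phi(0)$. Since $\sum_k\sqrt{\Lambda_k}\le2\sqrt\Lambda$, we have $\sum_r\lambda_rW_r=4\sum_k\Lambda_kw_k\le8\Lambda w$. By Lemma 13,
$$\Phi(0)\le\mathbb E\zeta\cdot\Big(\Lambda\sigma\,\mathbb E\|z\|+\sum_r\lambda_rW_r\Big)\le27\Lambda w .\qquad∎$$

## 7 Analysis on Stability Term

### 7.1 Proof of Lemma 5

(a) We use induction on $s$. Passing from $Y^{(s-1)}$ to $Y^{(s)}$ raises at most one score and lowers none. The previous top $s-1$ ads therefore remain among the top $s$. The remaining member of the top $s$ is the best unplaced ad.

(b) If $U\le\gamma$, then $\nu$ is displayed. Otherwise the hypothesis gives $x_{(r_k)}-x_j<\zeta w_k$.

Put $r=\nu(j)$. Set aside the $r_k-1$ ads with the largest entries of $x$, and the $r-r_k$ ads $l$ with $r_k\le\nu(l)<r$. Any remaining ad $l\ne j$ has $x_l\le x_{(r_k)}$ and $\sigma z_l\le w_k$, and its boost in $Y^{(r)}$ is at most $2w_k$. Therefore
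$$Y_l^{(r)}\le x_{(r_k)}+3\zeta w_k<x_j+4\zeta w_k\le Y_j^{(r)}.$$
At most $r-1$ ads have a larger score than $j$, and (a) finishes the proof. ∎

### 7.2 Proof of Lemma 6

We drop the index $j$, writing $q_k=q_{j,k}$, $q=\max_kq_k$ and $Q=\sum_kq_k^2\ge q^2$.

(a) We have $\mathbb P[\nu(j)\in\mathcal B_k,E_j=1]=\mu_k$. Since $q_k\le\mu_k$, we also have $\mathbb E(q_k-\mu_kU)_+=q_k^2/(2\mu_k)$. Hence $\mathbb EK=\sum_kq_k^2/Q=1$.

Next, $K\le8q/Q\le8/q$, and by (1),
$$q\ge\gamma\mu_N\ge\frac{\gamma\Lambda}{6d}=\frac{\gamma\Gamma\mu_1}6.\tag{7}$$
If $U>y$ and $K>0$, then $q\ge\mu_1y=\lambda_my/d$, which gives the last claim.

(b) Move along the segment from $x$ to $x'$ at unit speed in the maximum norm. All the functions involved are Lipschitz along the segment, and a dot denotes their almost-everywhere derivative.

The gap $x_{(r_k)}-x_j$ changes at speed at most $2$, and $w_k=c\sqrt{TL/\mu_k}$. Consequently
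$$|\dot q_k|\le\frac{3q_k(q_k/\mu_k)^{2/3}}{w_k}=\frac{3q_k^{3/2}(q_k/\mu_k)^{1/6}}{c\sqrt{TL}}\le\alpha q_k,\qquad\text{where }\ \alpha=\frac{3\sqrt q\,(1\wedge q/\mu_1)^{1/6}}{c\sqrt{TL}}.$$
It follows that $|\dot Q|\le2\alpha Q$. For $\nu(j)\in\mathcal B_k$ we obtain
$$|\dot K|\le24\,\alpha E_j\frac{q_k}Q\,\mathbb 1[\mu_kU\le q_k].$$

Since $\mu_k\le\Gamma\mu_1$,
$$\mathbb E[\dot K^2;U\le y]\le C\alpha^2\sum_k\frac{q_k^2}{Q^2}\min\{q_k,\mu_ky\}\le\frac C{c^2TL}\Big(1\wedge\frac q{\mu_1}\Big)^{1/3}\Big(1\wedge\frac{\Gamma\mu_1y}q\Big)\le\frac{C(1\wedge\Gamma y)^{1/3}}{c^2TL}.$$

We also have $|\dot K|\le24\alpha/q$, which is decreasing in $q$. By (7),
$$|\dot K|\le\frac{C(1\wedge\Gamma\gamma)^{1/6}}{c\sqrt{Lw\Lambda/d}}\le\frac{C(1\wedge\Gamma\gamma)^{1/6}}{c^2L},$$
where the last step uses $w\ge w^2/T=c^2dL/\Lambda$. Integrating along the segment, with Cauchy–Schwarz for the second moment, proves (b). ∎

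### 7.3 Proof of Lemma 7

Let $k=k(r)$. All perturbations are nonnegative, so Lemma 5(a) gives $Y_j^{(r)}\ge x_{(r)}\ge x_{(r_k)}$. Every boost in $Y^{(r)}$ is at most $4w_k$. Hence
$$x_{(r_k)}-x_j\le\zeta w_k(4+\|z\|/\ell).$$
Substituting this into $q_{j,k}$ and using (1) proves the lemma. ∎

### 7.4 Proof of Lemma 8

Write $x=X_t$ and $\hat g=\hat g_t\ge0$. By Lemma 5(a), $\phi_j$ is nondecreasing in $x_j$ and nonincreasing in the other coordinates. The expression inside the expectation therefore equals
$$\sum_j\hat g_j\int_0^1\big(\phi_j(x+u\hat g)-\phi_j(x)\big)\,du\le\sum_j\hat g_j\big(\phi_j(x+\hat g_je_j)-\phi_j(x)\big).$$

Let $\pi$ be a perturbed ranking at $x$, formed from independent draws. Given all these draws except $z_j$, the probability that $\pi(j)\le s$ has the form $1\wedge e^{-\theta}$. Raising $x_j$ by $v$ lowers $\theta$ by $v/(\zeta\sigma)$. For $0\le v\le\sigma$ this gives
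$$\phi_j(x+ve_j)-\phi_j(x)\le\frac{2v}\sigma\,\mathbb E\frac{\lambda_{\pi(j)}}\zeta .$$

By Lemma 6(a), $\hat g_j\le\sigma$ and $\mathbb E\hat g_j^2\le8/q_j(x)$. By Lemmas 7 and 13, the conditional expectation is thus at most
$$\frac{16}\sigma\,\mathbb E\sum_j\frac{\lambda_{\pi(j)}}{\zeta q_j(x)}\le\frac{Cd}\sigma\sum_{r=1}^m\frac{\lambda_r}{\sum_{s\ge r}\lambda_s}.$$
The term $r=m$ equals one. Each other term is at most $\log\big(\sum_{s\ge r}\lambda_s/\sum_{s>r}\lambda_s\big)$. The sum is therefore at most $\log(e\Gamma)$, and $\log(e\Gamma)/\sigma=L/w$. ∎

### 7.5 Proof of Lemma 9

Monotonicity and invariance follow from Lemma 5(a), since a forced round ignores the state.

In a round that is not forced, ad $i$ is in the top $s$ exactly when $z_i>\theta$, where
$$\zeta\sigma\theta=\big(\text{the $s$-th largest of }Y_l^{(s)},\ l\ne i\big)-x_i-\zeta\chi W_{\nu(i)}\mathbb 1[\nu(i)\le s].$$
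The variable $\theta$ is independent of $z_i$ and has no atoms. Differentiating $1\wedge e^{-\theta}$ under the expectation gives
$$h(x)=\mathbb E\Big[\frac{e^{-\theta}}{\zeta\sigma};\ \text{not forced},\ \theta>0\Big]=\mathbb E\Big[\frac1{\zeta\sigma};\ \text{not forced},\ 0<\theta<z_i\Big].$$
In particular $h\le1/\sigma$. Together with monotonicity and invariance, this makes $\psi$ Lipschitz.

Let $\Delta(x)$ be the $s$-th largest of the $x_l$ with $l\ne i$, minus $x_i$. Put $H(x)=(1\vee|\Delta(x)|/w)^{-5/2}$. We compare $h$ with $H$.

**Upper bound.** All boosts are at most $4w\sqrt\Gamma$. Hence $0<\theta<z_i$ implies $|\Delta|\le\zeta wZ$, where $Z=\|z\|/\ell+4\sqrt\Gamma$. By Lemma 13,
$$h(x)\le\frac{\mathbb EZ^{5/2}}\sigma H(x)\le\frac{C\Gamma^{5/4}}\sigma H(x).$$

**Lower bound.** Consider the event that $\chi=0$ and $1/(4d)\le z_l\le\ell$ for all $l\ne i$. It has probability at least $1/6$ and is independent of $\zeta$. If it holds and $\zeta>4d|\Delta|/\sigma$, then $0<\theta\le\ell+1$. By Lemma 13,
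$$h(x)\ge\frac{e^{-\ell-1}}{10\sigma}(4d\ell)^{-5/2}H(x).$$

Finally, $|\Delta(x)-\Delta(x')|\le2\|x-x'\|$ gives $H(x)\le(1+2\|x-x'\|/w)^{5/2}H(x')$. Since $\log(ed\Gamma)\le L$, the lemma follows. ∎

## 8 Technical Lemmas

**Lemma 13.** *We have $\mathbb E\zeta=3$, $\mathbb E\sqrt\zeta=3/2$ and $\mathbb E[\zeta^{-1};\zeta\ge u]=\frac35(1\vee u)^{-5/2}$. Moreover, $\mathbb E\|z\|\le\ell$ and $\mathbb E(\|z\|/\ell)^3\le C$.*

*Proof.* The density of $\zeta$ is $\frac32u^{-5/2}$ on $[1,\infty)$. The mean of $\|z\|$ is the $d$-th harmonic number, and $\mathbb P[\|z\|>\ell+u]\le e^{-u}$. ∎

**Lemma 14.** *If at most $T$ martingale differences $I_\tau$ satisfy $|I_\tau|\le1$ and have conditional variances at most $v$, then $\mathbb E\exp(\sum_\tau I_\tau)\le e^{Tv}$.*

*Proof.* Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, one round at a time. ∎

**Lemma 15.** *If $Z\ge0$ and $\mathbb E[Z^2\mid\mathcal H_n]\le A$ for a constant $A$, then $\widetilde{\mathbb E}Z\le\sqrt{R_nA}$.*

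*Proof.* Write $h=h(X_t)$ and $\bar h=\mathbb E[h\mid\mathcal H_n]$. By Cauchy–Schwarz,
$$(\widetilde{\mathbb E}Z)^2\le\widetilde{\mathbb E}[h/\bar h]\;\widetilde{\mathbb E}[Z^2\bar h/h]=R_n\frac{\mathbb E[Z^2\bar h]}{\mathbb Eh}\le R_nA.\qquad∎$$

**Lemma 16.** *Let $p$ be the least even integer with $p\ge\log_2d$. For $\kappa>0$ and $D\in\mathbb R^d$, put*
$$S=S(D)=\Big(\kappa^p+\sum_jD_j^p\Big)^{1/p},\qquad\beta_j=\big(|D_j|/S+1/p\big)^{p-2}.$$
*Then $\sum_j\beta_j\le4e^2$. If $\|\xi\|\le S/p$, then*
$$\log\frac{S(D+\xi)}{S(D)}\le F:=\sum_j\Big(\frac{D_j^{p-1}\xi_j}{S^p}+\frac{p\beta_j\xi_j^2}{2S^2}\Big),\qquad|F|\le\frac32\sum_j\frac{\beta_j|\xi_j|}S .$$

*Proof.* Since $d^{1/p}\le2$, the inequalities of Hölder and Minkowski give $\sum_j\beta_j\le d^{2/p}(1+2/p)^{p-2}\le4e^2$. Taylor's theorem for each $(D_j+\xi_j)^p$ gives $S(D+\xi)^p\le S^p(1+pF)$, and we take logarithms. The last bound uses $(|D_j|/S)^{p-1}\le\beta_j$ and $p|\xi_j|\le S$. ∎

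## 9 Proof of the Lower Bound

**Proof of Theorem 3.** Let $r$ maximize $r\lambda_r$. Since $\lambda_s\le r\lambda_r/s$ for all $s$, we have $\Lambda\le r\lambda_r\log(em)$. This gives the second inequality.

Form $r$ disjoint groups of $n=\lfloor d/r\rfloor$ ads, so that $rn\ge d/2$. In each group $a$ choose one *good* ad $J_a$ uniformly and independently. All rewards are independent Bernoulli variables, with mean $\frac12+\varepsilon$ for good ads and $\frac12$ for the others, where
$$\varepsilon=\frac1{64}\sqrt{\frac d{\Lambda T}}\le\frac1{64}.$$
It suffices to bound the average regret of a deterministic policy. Compared with the ranking that puts the good ads first, each good ad outside the top $m$ costs at least $\varepsilon\lambda_r$ per round in expectation.

Fix a round $t$. Call a group *light* if its total visibility before round $t$ is at most $8\Lambda T/r$, and at most $8m/r$ of its ads are in the top $m$ in round $t$. At most $r/4$ groups are not light.

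Let $A_a$ be the event that group $a$ is light and $\pi_t(J_a)\le m$. Let $\mathbb P_a$ be the law obtained by changing the mean of $J_a$ to $\frac12$. Under $\mathbb P_a$, the index $J_a$ is independent of the observations, so
$$\mathbb P_a[A_a]\le\frac{8m}{rn}\le\frac18 .$$

Stop the observations just before the first round that would take the group's total visibility above $8\Lambda T/r$. The event $A_a$ is determined by the good ads and this stopped history. An observation of $J_a$ at visibility $\lambda$ contributes
$$\mathrm{kl}\big(\lambda/2,\ \lambda(\tfrac12+\varepsilon)\big)\le8\lambda\varepsilon^2$$
to the divergence $\mathrm{KL}(\mathbb P_a\|\mathbb P)$. By the chain rule and the independence of $J_a$ under $\mathbb P_a$, the divergence on the good ads and the stopped history is at most
$$8\varepsilon^2\cdot\frac{8\Lambda T}{rn}\le\frac1{32}.$$
Pinsker's inequality gives $\mathbb P[A_a]\le1/4$.

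Thus at most $r/2$ good ads are in the top $m$ in expectation, in every round. The average regret is at least
$$\frac{\varepsilon\lambda_r rT}2=\frac{r\lambda_r}{128}\sqrt{\frac{dT}\Lambda}.\qquad∎$$
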